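# Sequenceability of Bundles and the Pareto Gap of Cycle Deals under Additive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When indivisible goods are divided among agents with nonnegative additive preferences, an allocation results from a picking sequence exactly when no cycle of single-object trades benefits all its participants (Beynier et al., 2018). Such an allocation need not be Pareto-optimal. We extend the equivalence to cycles in which each agent passes on up to $M$ objects, and we determine how far the corresponding allocations can be from Pareto-optimality. Call an allocation *Pareto-optimal up to $k$ objects* if, in every trade, cyclic or not, some participant has no gain left once at most $k$ of the objects she receives are removed. With $n$ agents and bundles of any size, the absence of improving cycles guarantees Pareto-optimality up to $\binom{n-1}{2}$ objects. This number is optimal for every $n$, given enough objects. With $m$ objects and bundles of size at most $M\le m$, the optimal $k$ satisfies $k+1=\Theta(m/M+\min\{n^2,m^{2/3}\})$, and it equals $\lfloor m/(M+2)\rfloor$ once $m\ge M^2(M+2)/2$. We also show that, for fixed $M$, improving cycles of any length can be found in polynomial time.

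## 1. Introduction

This paper concerns the division of $m$ indivisible objects among $n$ agents with nonnegative additive preferences. The usual efficiency requirement is Pareto-optimality, which is coNP-complete to verify (de Keijzer et al., 2009). Simple procedures offer weaker guarantees. In a *picking sequence*, the agents take turns choosing a favourite remaining object. In a negotiation, they start from some allocation and carry out beneficial *deals* of a restricted form (Sandholm, 1998). One such form is the *cycle deal*, where each participant passes a bundle to the next.

Brams and King (2005) related picking sequences to an ordinal notion of efficiency. For additive preferences, Beynier et al. (2018), extending Bouveret and Lemaître (2016), proved that an allocation is generated by some sequence if and only if it admits no strictly improving cycle deal with one object per agent. They showed that Pareto-optimality implies this property and that the converse fails. They also defined a hierarchy of optimality notions based on cycles of at most $N$ agents, each passing at most $M$ objects, and gave a test running in time $O(n^{N+1}(1+m)^{NM})$. They left open the complexity of finding such deals, the precise relation between cycle-optimality and Pareto-optimality, and the link with social welfare.

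Cycles are known to capture Pareto-optimality in special settings. These include divisible goods (Barbanel, 2005; Sandomirskiy and Segal-Halevi, 2022), lexicographic preferences (Aziz et al., 2019) and conditionally lexicographic preferences (Coreno and Feng, 2024). They also include instances where each agent uses two values with an integer ratio (Jin and Tao, 2025). Goldman and Starr (1982) studied when trade in small groups suffices for divisible goods. For general additive preferences over indivisible goods, we know of no earlier bound on the inefficiency that cycle deals leave behind.

Our contributions are as follows. We first extend the theorem of Beynier et al. from $M=1$ to every $M$: optimality for cycle deals is equivalent to the existence of a single sincere picking order on all small sub-bundles of the agents' shares (Section 3). The same argument removes $N$ from the exponent of the running time. The remaining exponent $M$ is optimal under the $k$-SUM conjecture.

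Our main result, Proposition 5, is a sharp approximate converse to the implication from Pareto-optimality (Section 4). If no cycle deal is strictly improving, then the allocation is Pareto-optimal up to $\binom{n-1}{2}$ objects, whatever the number of objects, and this constant cannot be lowered. For bundles of bounded size we find the exact worst case when $m$ is large compared with $M$, and its order of magnitude for all parameters. We then treat weakly improving deals and short cycles (Section 5). Finally, we show that optimality for all cycle deals implies approximate maximization of some weighted social welfare, again with the best possible constant (Section 6).

## 2. Model and Definitions

An *instance* consists of agents $\mathcal N=\{1,\dots,n\}$ with $n\ge2$, a set $\mathcal O$ of $m\ge1$ objects, and weights $w(i,o)\ge0$. Agent $i$ has utility $u_i(X)=\sum_{o\in X}w(i,o)$ for a bundle $X$. Preferences are *strict on shares* if no agent gives the same utility to two different bundles.

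An *allocation* $\pi=\langle\pi_1,\dots,\pi_n\rangle$ partitions $\mathcal O$ into possibly empty *shares*. It is *Pareto-optimal* if no allocation makes some agent better off and none worse off. It is *sequenceable* if the objects can be listed so that the owner of each object weakly prefers it to all later ones. Equivalently, $\pi$ is a possible outcome of a picking sequence with sincere agents.

**Definition 1.** Fix $\pi$ and an integer $M\ge1$. An *offer* is a pair $(i,X)$ with $X\subseteq\pi_i$ and $|X|\le M$. A *tour* of length $\ell\ge1$ is a sequence of offers $(i_1,X_1),\dots,(i_\ell,X_\ell)$, with indices taken modulo $\ell$. The *gain* at position $t$ is
$$g_t=u_{i_t}(X_{t-1})-u_{i_t}(X_t).$$
The tour is *strictly improving* if all gains are positive. It is *weakly improving* if all gains are nonnegative and at least one is positive.

A tour with $\ell\ge2$ and distinct agents is an *$(\ell,M)$-cycle deal*. The allocation is *$>$-$(N,M)$-cycle optimal* if it has no strictly improving $(\ell,M)$-cycle deal with $\ell\le N$. It is *$\ge$-$(N,M)$-cycle optimal* if it has no weakly improving one.

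These optimality notions are those of Beynier et al. (2018), with strict gains required only of the agents on the cycle. We write *cycle optimal* for $>$-$(n,m)$-cycle optimal, where neither lengths nor sizes are restricted. A general tour may use an agent or an object several times, so it need not describe a feasible trade.

**Example 1.** In the following matrix, rows are agents and columns are objects. The allocation $\langle12,3,4\rangle$ is boxed, where $12$ abbreviates $\{1,2\}$.
$$\begin{pmatrix}\boxed2&\boxed2&1&9\\5&1&\boxed2&1\\1&3&3&\boxed5\end{pmatrix}$$
All weights are positive, so every agent in a weakly improving cycle deal must give something. No single agent can compensate agent 3 for object 4, and agent 2 cannot compensate agent 1 for either of her objects. Hence no cycle deal is even weakly improving. Yet the allocation $\langle4,1,23\rangle$ raises the utilities from $(4,2,5)$ to $(9,5,6)$.

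## 3. Sequenceable allocations

We first extend sequenceability from objects to bundles.

**Definition 2.** An *$M$-lot* of $\pi$ is a nonempty set of at most $M$ objects with a common owner. The allocation is *$M$-sequenceable* if all its $M$-lots can be listed so that the owner of each lot weakly prefers it to all later ones.

An *$M$-packing* is a partition of $\mathcal O$ into $M$-lots. It defines a new instance whose objects are these lots, and $\pi$ induces an allocation of that instance.

Thus $1$-sequenceable means sequenceable. For $M\ge2$ the lots overlap and depend on $\pi$, so the list is a certificate for $\pi$ rather than a protocol for building it. In Example 1, the list $4,\,12,\,1,\,2,\,3$ works for every $M\ge2$.

Overlaps are what separates the general case from $M=1$: a circular chain of preferences among lots may spend the same object twice. The next proposition shows that such a chain can always be shortened. Shortcuts in a similar spirit are used for single objects by Cechlárová et al. (2016).

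**Proposition 1.** *If there is a strictly (resp. weakly) improving tour of length $\ell$, then there is a strictly (resp. weakly) improving $(\ell',M)$-cycle deal with $\ell'\le\ell$.*

*Proof.* A tour of length 1 has gain zero, so it is not improving. It therefore suffices to shorten any improving tour in which $i_p=i_q=i$ for some $p<q$.

Split it into two tours, one on positions $p,\dots,q-1$ and one on positions $q,\dots,\ell,1,\dots,p-1$. Only the gains at $p$ and $q$ change. They become
$$g'_p=u_i(X_{q-1})-u_i(X_p),\qquad g'_q=u_i(X_{p-1})-u_i(X_q),$$
so $g'_p+g'_q=g_p+g_q$.

If one new gain is positive, the tour containing it is improving in the required sense. This always happens in the strict case. Otherwise $g_p=g_q=g'_p=g'_q=0$, and a tour that inherits a positive gain is weakly improving. ∎

The case $M=1$ of the following result is Proposition 4 of Beynier et al. (2018). The last step of the proof follows their greedy construction.

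**Proposition 2.** *For every allocation $\pi$ and every $M\ge1$, the following are equivalent.*

- *(A) $\pi$ is $M$-sequenceable.*
- *(B) Every $M$-packing induces a sequenceable allocation.*
- *(C) $\pi$ is $>$-$(n,M)$-cycle optimal.*

*Proof.* (A) ⇒ (B). Restrict the list to the lots of the packing.

(B) ⇒ (C). Suppose there is a strictly improving cycle deal. Its bundles are nonempty and disjoint, so we can complete them with singletons to an $M$-packing. In any list of this packing, consider the first bundle that belongs to the deal. Its owner strictly prefers another bundle of the deal, which comes later. So (B) fails.

(C) ⇒ (A). We claim that every nonempty family of $M$-lots contains a lot that is best in the family for its owner. Otherwise, map each lot to a lot of the family that its owner strictly prefers. This map has a cycle, which read backwards is a strictly improving tour. By Proposition 1, this contradicts (C). Starting from all $M$-lots and repeatedly removing a lot given by the claim produces the required list. ∎

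In particular, if each packing has its own sincere order, then one order serves all packings at once. Proposition 1 also has an algorithmic consequence, because a search for tours need not remember which agents it has visited.

**Proposition 3.** *Let $2\le N\le n$, and let $L\le n+m^M$ be the number of offers. Both $>$- and $\ge$-$(N,M)$-cycle optimality can be decided, and an improving deal found if there is one, with $O(Nn^2L\log L)$ arithmetic operations. If the weights are integers bounded by $W$, this can also be done in time polynomial in $n$, $m$ and $W$, with $N$ and $M$ part of the input.*

*Proof.* For all agents $i,j$, form the table
$$P_{ij}=\{(u_i(X),u_j(X)):(i,X)\text{ is an offer}\}.$$
Let $f^{\le}_{ij}(v)=\max\{b:(a,b)\in P_{ij},\ a\le v\}$, with $\max\emptyset=-\infty$. Define $f^<_{ij}$ likewise with $a<v$. The tables have at most $nL$ entries in total. After sorting them and computing prefix maxima, each evaluation costs $O(\log L)$.

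Let $\varphi=f^<$ when looking for a strict improvement and $\varphi=f^{\le}$ when looking for a weak one. For each agent $i$ and each value $a=u_i(X)$ of one of her offers, compute
$$v^1_k=f^{\le}_{ik}(a),\qquad v^{t+1}_k=\max_j\varphi_{jk}(v^t_j)\qquad(k\in\mathcal N,\ 1\le t<N).$$

Consider the sequences of $t$ offers with $i_1=i$, $u_i(X_1)\le a$, and $g_2,\dots,g_t$ positive (resp. nonnegative). By induction, $v^t_k$ is the largest value of $u_k(X_t)$ over these sequences. Indeed, $(j,X)$ can be appended to one of them exactly when $u_j(X)<v^t_j$ (resp. $u_j(X)\le v^t_j$).

If $v_i^t>a$, a maximizing sequence is an improving tour. Conversely, an improving tour of length $t\le N$ can be rotated so that $g_1>0$, and it is then detected for $i=i_1$ and $a=u_i(X_1)$. Proposition 1 turns a detected tour into a cycle deal. There are at most $L$ pairs $(i,a)$, each needing $O(Nn^2)$ evaluations.

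With integer weights, each table has at most $(mW+1)^2$ entries. It can be computed by scanning the objects of $\pi_i$ and recording the attainable triples $(|X|,u_i(X),u_j(X))$. There are then at most $n(mW+1)$ pairs $(i,a)$. ∎

By contrast, testing Pareto-optimality is strongly coNP-complete even when every share has two objects (Aziz et al., 2019, Theorem 2).

The exponent $M$ is unlikely to be improvable. In the $2M$-SUM problem, we are given $2M$ lists of $\nu$ integers and ask whether one entry can be chosen from each list with total zero. For fixed $M\ge2$, the $k$-SUM conjecture excludes time $O(\nu^{M-\varepsilon})$ for every $\varepsilon>0$ (see Abboud and Lewi, 2013). The reduction below uses nearly identical weights, as does Theorem 1 of Aziz et al. (2019).

**Proposition 4.** *For fixed $M\ge2$, $2M$-SUM reduces with $O(\nu)$ arithmetic operations to detecting a strictly, or weakly, improving $(2,M)$-cycle deal with two agents and $2M\nu$ objects. Under the $k$-SUM conjecture, neither problem can be solved in time $O(m^{M-\varepsilon})$.*

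*Proof.* Let $U$ bound the absolute values of the entries, and put $B=2M(U+1)+1$. For an entry $x$ of list $t$, let $y=x+B^t-B^{t'}$, where $t'=t+1$ if $t<2M$ and $t'=1$ otherwise.

Create one object per entry. If $t\le M$, agent 1 owns it and its *size* is $z=B^{2M+1}+y$. Otherwise agent 2 owns it and $z=B^{2M+1}-y$. All sizes are positive. The object has weight $(M+1)z$ for its owner and $(M+1)z+1$ for the other agent.

If agent 1 offers $X$ and agent 2 offers $Y$, their gains are
$$(M+1)(z(Y)-z(X))+|Y|\quad\text{and}\quad(M+1)(z(X)-z(Y))+|X|.$$
Since $|X|,|Y|\le M$, the deal is improving, in either sense, exactly when $X$ and $Y$ are nonempty and $z(X)=z(Y)$.

Let $c_t$ count the objects of $X\cup Y$ from list $t$, with $c_0=c_{2M}$, and let $\sigma$ be the sum of the corresponding entries over all lists. Then
$$z(X)-z(Y)=(|X|-|Y|)B^{2M+1}+\sum_{t=1}^{2M}(c_t-c_{t-1})B^t+\sigma .$$
All coefficients, including $\sigma$, are smaller than $B$ in absolute value. The expression therefore vanishes exactly when $\sigma=0$ and all $c_t$ are equal. As $1\le|X|\le M$, their common value must be 1. ∎

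## 4. Pareto-optimality

Example 1 shows that a cycle optimal allocation can be dominated. We measure the size of an improvement by counting objects, as is customary for envy (Lipton et al., 2004; Budish, 2011). This measure does not depend on how each agent scales her weights.

**Definition 3.** Let $S$ be a set of at least two agents, called the *participants*. A *transfer family* on $S$ consists of sets $X_{ij}\subseteq\pi_i$ for distinct $i,j\in S$. Participant $j$ receives $R_j=\bigcup_iX_{ij}$, and her *margin* is
$$\mu_j=\min\Big\{|Z|:Z\subseteq R_j,\ \ u_j(R_j\setminus Z)\le\sum_k u_j(X_{jk})\Big\}.$$
The family is a *deal* if its sets are pairwise disjoint. The *gap* of $\pi$ is the maximum of $\min_{j\in S}\mu_j$ over all $S$ and all deals on $S$. We call $\pi$ *Pareto-optimal up to $k$ objects* if its gap is at most $k$.

Deals describe all reallocations within a group. A participant has positive margin exactly when she strictly gains. Hence Pareto-optimal allocations have gap zero. The converse holds when preferences are strict on shares, since a Pareto improvement then strictly benefits every agent whose share changes. Families with overlapping sets are needed only in Section 6.

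Let $\Gamma(n,m,M)$ be the largest gap of an $M$-sequenceable allocation with $n$ agents and $m$ objects. By Proposition 2, this is also the largest gap of a $>$-$(n,M)$-cycle optimal allocation. It is nonincreasing in $M$. It is nondecreasing in $n$ and $m$, because we can pad an instance with worthless objects and with agents who own and value nothing.

**Proposition 5 (main result).** *Let $n\ge2$ and $1\le M\le m$.*

1. *Every cycle optimal allocation is Pareto-optimal up to $\binom{n-1}2$ objects. Moreover,*
$$\Gamma(n,m,m)=\binom{n-1}2\quad\text{whenever } m\ge\binom{n-1}2\Big(\binom n2+1\Big).$$
2. *We have $\Gamma(n,m,M)\ge\lfloor m/(M+2)\rfloor$. Equality holds if $M=1$, if $n=2$, or if $m\ge M^2(M+2)/2$.*
3. *With absolute implied constants,*
$$1+\Gamma(n,m,M)=\Theta\Big(\frac mM+\min\{n^2,m^{2/3}\}\Big).$$

For instance, the worst gap of a sequenceable allocation is exactly $\lfloor m/3\rfloor$. With three agents, allowing arbitrary bundles in cycles brings it down to at most 1, the value attained in Example 1.

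All the upper bounds follow from one pair of inequalities.

**Proposition 6.** *Let $\pi$ be $>$-$(N,M)$-cycle optimal. Consider a transfer family with $s\le N$ participants, smallest margin $r$, and total size $T=\sum_{i,j}|X_{ij}|$. There is an integer $F\ge0$ such that*
$$r\le\binom{s-1}2+F\qquad\text{and}\qquad sr+MF\le T.\tag{1}$$
*If $M\ge m$, one can take $F=0$.*

The proof takes the family apart one cycle at a time, as in the classical decomposition of flows. On each cycle we run a picking sequence in which only an agent who is not currently gaining may pick. Her gain is then due to her last object alone, an argument modelled on Lipton et al. (2004). The exact constant comes from always choosing a shortest cycle.

*Proof.* We maintain a directed graph $H$ on the participants, initially complete and without loops. Each arc $(i,j)$ carries a *stock* $A_{ij}$, initially $X_{ij}$. The allocation $\pi$ itself never changes.

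*The procedure.* While every vertex has an incoming arc, choose a shortest directed cycle $C$ of $H$ and run the following *round*. For $j\in C$, write $j^-$ and $j^+$ for her predecessor and successor, and set $Y_j=\emptyset$.

1. Choose $j\in C$ with $u_j(Y_j)\le u_j(Y_{j^+})$.
2. If $Y_j\ne A_{j^-j}$ and $|Y_j|<M$, agent $j$ adds an object of $A_{j^-j}\setminus Y_j$ to $Y_j$, and we return to step 1. Otherwise $j$ is the *blocked* agent of the round.
3. Each other agent $k\in C$ with $Y_k\neq\emptyset$ *marks* the last object she picked. For every $k\in C$, remove $Y_k$ from $A_{k^-k}$.
4. If the stock $A_{j^-j}$ of the blocked agent is now empty, delete the arc $(j^-,j)$ and call the round *closing*. Otherwise call it *full*.

Step 1 is always possible. Indeed, the sets $Y_j\subseteq\pi_{j^-}$ form a cycle deal of $\pi$ with at most $N$ agents and bundles of size at most $M$, and this deal cannot be strictly improving.

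In a full round, the blocked agent takes exactly $M$ objects and marks none. Each round thus deletes an arc or reduces the stocks, so the procedure ends. Let $F$ be the number of full rounds. A full round needs a stock of more than $M$ objects, so $F=0$ if $M\ge m$.

Arcs are deleted one at a time. At the end, therefore, exactly one vertex $h$ has no incoming arc.

*Margins.* In a given round, let $Y'_j$ be $Y_j$ without the object marked by $j$, if any. At the end of the round,
$$u_j(Y'_j)\le u_j(Y_{j^+})\qquad\text{for all }j\in C.\tag{2}$$
For the blocked agent, this is the condition in step 1. For an agent who picked nothing, it is trivial. For any other agent, it held just before her last pick, and $Y_{j^+}$ has only grown since.

Let $Z_j\subseteq R_j$ consist of the objects marked by $j$ and the objects left in her incoming stocks at the end. Summing (2) over the rounds gives
$$u_j(R_j\setminus Z_j)\le\sum_ku_j(X_{jk}).$$
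Hence $|Z_j|\ge r$. The set $R_j\setminus Z_j$ contains $M$ distinct objects for each full round in which $j$ was blocked. Since $\sum_j|R_j|=T$, we obtain $sr+MF\le T$.

All stocks entering $h$ end up empty, so $Z_h$ consists of marked objects only. Call a round *costly* if it is closing and $h$ lies on its cycle without being blocked. If there are $K$ costly rounds, then
$$r\le|Z_h|\le K+F.$$
It remains to prove $K\le\binom{s-1}2$. We may assume $K\ge1$.

*Counting costly rounds.* Suppose a costly round deletes $(i,j)$, so that $j\ne h$. We claim that the opposite arc $(j,i)$ is deleted in a round that is not costly.

- If $i=h$, the arc $(j,h)$ is deleted at some point, and $h$ is the blocked agent of that round.
- If $i\ne h$, the cycle of the costly round contains the three agents $i,j,h$. It is a shortest cycle, so $(j,i)$ was deleted in an earlier round. At the start of that earlier round, both arcs were present. Its cycle therefore had length 2, consisted of $i$ and $j$, and avoided $h$.

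By the claim, distinct costly rounds give distinct unordered pairs $\{i,j\}$, and these pairs are nonadjacent in the final graph.

Since $K\ge1$, some pair has lost both its arcs. The second of them was deleted from a cycle of length at least 3, at a time when $H$ consequently had no 2-cycle. So the final graph has no 2-cycle either. It has at least $s-1$ arcs, one entering each vertex other than $h$, and hence at least $s-1$ adjacent pairs. Therefore
$$K\le\binom s2-(s-1)=\binom{s-1}2.\qquad∎$$

Two constructions give the matching lower bounds.

**Example 2.** Take $s\ge2$ agents, and integers $q_j\ge1$ and $0\le c_j\le j-1$ for $2\le j\le s$. For each such $j$:

- agent $j$ owns $c_j$ *large* objects, each of weight $q_j$ for her and weight 1 for agent 1;
- each agent $i<j$ owns a *pile for $j$*, made of $q_j$ objects of weight 1 for agent $j$.

All other weights are zero. There are $\sum_j\big(c_j+(j-1)q_j\big)$ objects.

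This allocation is cycle optimal. In a strictly improving cycle deal, an agent $j\ge2$ must receive part of a pile for $j$. Her predecessor thus has a smaller index, and she receives utility at most $q_j$. It follows that the smallest index on the cycle is 1. But agent 1 must receive a large object from her predecessor $j$, who then gives up at least $q_j$ and does not gain.

Now consider the deal that sends each pile to the agent who values it and all large objects to agent 1. Its margins are
$$\mu_1=\sum_{j=2}^sc_j,\qquad\mu_j=(j-1-c_j)\,q_j\quad(j\ge2).\tag{3}$$

**Example 3.** Take two agents and an integer $r\ge1$. Agent 1 owns $r$ objects, each of weight $M$ for her and 1 for agent 2. Agent 2 owns $r(M+1)$ objects, each of weight 1 for agent 1 and 0 for herself.

In a strictly improving $(2,M)$-cycle deal, agent 1 would give up at least $M$ and receive at most $M$, which is impossible. So the allocation is $M$-sequenceable. Exchanging the two shares gives both agents margin $r$. There are $r(M+2)$ objects.

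*Proof of Proposition 5.* For the upper bounds, consider a deal with $s$ participants and smallest margin $r$. Proposition 6 applies with $T\le m$.

*Part 1.* The upper bound is (1) with $F=0$. Equality is immediate for $n=2$. For $n\ge3$, use Example 2 with $s=n$, $c_j=j-2$ and $q_j=\binom{n-1}2$. By (3), all margins equal $\binom{n-1}2$. The instance has $\binom{n-1}2\big(\binom n2+1\big)$ objects and can be padded.

*Part 2.* Example 3 and padding give the lower bound. Suppose that $m<(M+2)r$. Since $sr\le m$, we have $s\le M+1$. Eliminating $F$ from (1) gives $(M+s)r\le m+M\binom{s-1}2$, and hence
$$(s-2)\,r<\tfrac12M(s-1)(s-2).$$
This forces $s\ge3$, so $n\ge3$ and $M\ge2$. It also gives $r<M(s-1)/2\le M^2/2$, so $m<M^2(M+2)/2$. Each of the three stated conditions excludes this situation.

*Part 3.* By (1), we have $r\le s^2+m/M$ and $r\le m/s$. Thus
$$r\le\frac mM+\min\Big\{s^2,\frac ms\Big\}\le\frac mM+\min\{n^2,m^{2/3}\}.$$
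As $m/M\ge1$, this proves the upper bound.

Part 2 gives $1+\Gamma\ge m/(3M)$. For the other term, put
$$s=\min\{n,\lfloor m^{1/3}\rfloor\},\qquad r=\lfloor(s-1)^2/4\rfloor.$$
We claim that $\Gamma\ge r$. This is trivial if $s\le2$. Otherwise use Example 2 with $c_j=\lfloor(j-1)/2\rfloor$ and $q_j=\lceil2r/(j-1)\rceil$. By (3), $\mu_1=r$ and $\mu_j\ge(j-1)q_j/2\ge r$. The number of objects is at most
$$r+2r(s-1)+\binom s2\le s^3\le m,$$
so padding proves the claim. Finally,
$$1+r\ge\frac{(s-1)^2+3}4\ge\frac{(s+1)^2}{12}\ge\frac{\min\{n^2,m^{2/3}\}}{12}.$$
Averaging the two lower bounds on $1+\Gamma$ completes the proof. ∎

The guarantee concerns the participant with the smallest margin, and this is unavoidable. In the construction of part 1, increasing the $q_j$ makes the other $n-1$ margins arbitrarily large.

## 5. Weak improvements and short cycles

Beynier et al. (2018) asked in particular about $\ge$-cycle optimality, which is the stronger notion. Our examples use ties and zero weights, so one might hope for better bounds in that case. The worst case is in fact the same.

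**Proposition 7.** *Let $\pi$ be $>$-$(N,M)$-cycle optimal. The weights can be replaced by positive weights, strict on shares, under which $\pi$ is $\ge$-$(N,M)$-cycle optimal and its gap is no smaller. Consequently, Proposition 5 also holds for $\ge$-$(n,M)$-cycle optimal allocations, even when preferences are required to be strict on shares.*

*Proof.* Add to $w(j,o)$ a number in $(\varepsilon,2\varepsilon)$ if $o\in\pi_j$, and a number in $(0,\varepsilon/m)$ otherwise. Take $\varepsilon>0$ small enough to preserve all strict comparisons between bundles. Then no margin in a deal decreases. Choosing the increments outside finitely many hyperplanes makes the preferences strict on shares.

Suppose a cycle deal within the bounds $(N,M)$ is weakly improving for the new weights. One of its bundles is nonempty. An agent who gives something must receive something, so all its bundles are nonempty.

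For each participant, the perturbation added more than $\varepsilon$ to what she gives and less than $\varepsilon$ to what she receives. The deal was therefore strictly improving for the old weights, a contradiction.

The last assertion follows because $\ge$-optimality implies $>$-optimality. ∎

The remaining levels of the hierarchy reduce to those already treated.

**Corollary 1.** *For $2\le N<n$, the largest gap of a $>$-$(N,M)$-cycle optimal allocation with $n$ agents and $m$ objects is*
$$\max\{\Gamma(N,m,M),\ \lfloor m/(N+1)\rfloor\}.$$
*The same holds for $\ge$-$(N,M)$-cycle optimal allocations.*

*Proof.* In a deal with more than $N$ participants, one of them receives at most $\lfloor m/(N+1)\rfloor$ objects. For a deal with at most $N$ participants, restrict the instance to these agents and their objects. By monotonicity, the smallest margin is at most $\Gamma(N,m,M)$.

The first term is attained by padding. For the second, place $N+1$ agents on a ring. Give each of them $\lfloor m/(N+1)\rfloor$ objects that only her successor values, and pad. A strictly improving cycle deal must use the whole ring. Passing all these objects along the ring gives the required margins. Proposition 7 covers $\ge$-optimality. ∎

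## 6. Social welfare

An allocation that maximizes a positively weighted sum of utilities is Pareto-optimal, and hence cycle optimal. We prove an approximate converse, with nonnegative coefficients. Let $\delta_j$ be the largest weight that agent $j$ gives to an object outside $\pi_j$, with $\delta_j=0$ if there is none.

**Proposition 8.** *If $\pi$ is cycle optimal, there are $\theta_1,\dots,\theta_n\ge0$ summing to 1 such that every allocation $\rho$ satisfies*
$$\sum_j\theta_ju_j(\rho_j)\le\sum_j\theta_ju_j(\pi_j)+\binom n2\sum_j\theta_j\delta_j.$$
*For every $n\ge2$, the constant $\binom n2$ is best possible.*

*Proof.* Suppose no such $\theta$ exists. By the minimax theorem, some lottery over allocations gives every agent $j$ an expected gain greater than $\binom n2\delta_j$.

Let $x_{jo}$ be the probability that $j$ gets $o$. For $i\ne j$, put
$$a_{ij}=\sum_{o\in\pi_i}x_{jo}\,w(j,o),\qquad b_{ij}=\sum_{o\in\pi_i}x_{jo}\,w(i,o).$$
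The expected gain of $j$ is $\sum_{i\ne j}a_{ij}-\sum_{k\ne j}b_{jk}$.

For each pair $i\ne j$, apply the standard rounding of a fractional knapsack. Maximize $\sum_oy_ow(j,o)$ over $y\in[0,1]^{\pi_i}$ subject to $\sum_oy_ow(i,o)\le b_{ij}$. The optimum is at least $a_{ij}$, and an optimal vertex has at most one fractional coordinate. Rounding it down gives a set $X_{ij}\subseteq\pi_i$ with
$$u_i(X_{ij})\le b_{ij},\qquad u_j(X_{ij})\ge a_{ij}-\delta_j.$$

These sets form a transfer family on $\mathcal N$ in which, for every $j$,
$$u_j(R_j)-\sum_ku_j(X_{jk})>\Big(\binom n2-(n-1)\Big)\delta_j=\binom{n-1}2\delta_j.$$
All margins thus exceed $\binom{n-1}2$, contradicting Proposition 6.

For tightness, let $c<\binom n2$. Choose $\varepsilon\in(0,1)$ with $(1-\varepsilon)\binom n2>c$, and a positive integer $q$ with $\varepsilon q>c$. Use Example 2 with $s=n$, $c_j=j-1$ and $q_j=q$. Then every $\delta_j$ equals 1.

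Send each pile to the agent who values it. With probability $1-\varepsilon$, also send all large objects to agent 1. The expected gain is $(1-\varepsilon)\binom n2$ for agent 1 and $\varepsilon(j-1)q$ for agent $j\ge2$. All these gains exceed $c$, so no $\theta$ works with the constant $c$. ∎

Social welfare also bounds the length of a negotiation, which gives an algorithmic form of the main result.

**Corollary 2.** *Suppose the weights are integers bounded by $W$. From any initial allocation one can compute, in time polynomial in $n$, $m$ and $W$, an allocation that makes no agent worse off and is Pareto-optimal up to $\binom{n-1}2$ objects.*

*Proof.* Use Proposition 3 with $N=n$ and $M=m$ to carry out strictly improving cycle deals until none remains. The sum of the utilities is an integer between 0 and $mW$ that increases with each deal. Proposition 5 applies to the final allocation. ∎

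With exact Pareto-optimality, the same task is strongly NP-hard (Aziz et al., 2019, Lemma 1 and Theorem 2).

## 7. Conclusion

For nonnegative additive preferences, the correspondence between picking sequences and cycle deals extends to bundles of every size. The inefficiency that cycle deals leave behind can be measured sharply. In the worst case it is $\lfloor m/3\rfloor$ objects when single objects are traded, and $\binom{n-1}2$ objects when bundles are unrestricted and $m$ is large enough.

Outside the ranges covered by parts 1 and 2 of Proposition 5, we have determined $1+\Gamma(n,m,M)$ only up to a constant factor. Other open questions are the exact gap when each participant may receive from a bounded number of agents, and whether the dependence on $W$ in Corollary 2 can be made polynomial in $\log W$.
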